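# How Many Shortest-Path Computations Does Clustering Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandyapadhyay, Inamdar, Pai and Pemmaraju showed that facility location, $p$-median and $p$-center on a graph metric can be approximated within constant factors using polylogarithmically many single-source shortest path (SSSP) computations. We ask how many are needed. A *call* is one SSSP computation from a dummy source whose edge weights the algorithm chooses. We assume that input edge weights and opening costs are polynomially bounded positive integers.

For facility location with uniform opening costs, *one* exact call selects facilities whose expected cost is less than $2.43$ times the optimum. For general opening costs, $O(\log\log n)$ calls give a constant factor in expectation, and $\Omega(\log\log n/\log\log\log n)$ calls are necessary for algorithms that see the graph only through calls. The same lower bound holds for $p$-center. For $p$-median with exactly $p$ centers, $O(\log\log n)$ exact calls give a constant factor with probability $0.99$.

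On a word RAM, these results give randomized constant-factor approximations on $m$-edge graphs in $O(m)$ time for uniform facility location, and in $O(m\log\log n)$ time for general facility location and $p$-median.

## 1 Introduction

When a metric is given by a large weighted graph, a clustering algorithm cannot afford to compute all distances. It has to learn what it needs from a few shortest-path computations, and these dominate its cost. Bandyapadhyay et al. [4], building on Thorup [23], obtained their $\tilde O(n/k)$-round algorithms in the $k$-machine model in this way. They identify as their main technical contribution that polylogarithmically many SSSP computations suffice.

Their facility location algorithm first estimates the radii of Mettu and Plaxton [18] from random ranks. It then computes an approximate maximal independent set at each distance scale. This takes $O(\log^4 n)$ SSSP computations, and their $p$-median algorithm adds a binary search on top.

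This paper treats the number of SSSP computations as the resource to be minimized. With uniform opening costs, a single computation can do the work of both phases. With general costs, no constant number suffices, and we determine the right number up to a factor of $O(\log\log\log n)$.

### 1.1 Problem Definitions

Let $G$ be a connected undirected graph with vertex set $V$, $n$ vertices, $m$ edges and shortest-path metric $d$. As in [4], every vertex is both a client and a candidate facility. For nonempty $F\subseteq V$, let $\mathrm{cost}(F)=\sum_{v\in V}d(v,F)$.

In *facility location* (FacLoc), each vertex $i$ has an opening cost $f_i$, and we minimize $\sum_{i\in F}f_i+\mathrm{cost}(F)$. The instance is *uniform* if all $f_i$ are equal. In *$p$-median* we minimize $\mathrm{cost}(F)$ subject to $|F|=p$. In *$p$-center* we minimize $\max_v d(v,F)$ subject to $|F|=p$. The optimal value is denoted by $OPT$.

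Throughout, edge weights and opening costs are positive integers bounded by a fixed polynomial in $n$.

### 1.2 The Model and Input-Output Specification

An algorithm knows $V$ and the opening costs (or $p$). It learns about $G$ only through calls. In a *call*, it chooses an *offset* $x_u\in[0,\infty]$ for every vertex $u$. Let
$$\varphi(v)=\min_{u\in V}\,\bigl(x_u+d(u,v)\bigr).$$
A $(1+\epsilon)$-approximate call returns, for every $v$, a *root* $\rho(v)$ and a *value* $y(v)$ such that
$$x_{\rho(v)}+d(\rho(v),v)\le y(v)\le(1+\epsilon)\varphi(v),\qquad \rho(\rho(v))=\rho(v).$$
The call is *exact* if $\epsilon=0$. Its answer can be read from one (approximate) shortest-path tree, grown from a dummy source joined to each $u$ by an edge of weight $x_u$.

A call *on a set* $A$ has offset $0$ on $A$ and $\infty$ elsewhere. If $A$ is empty, all values are $\infty$. The calls in [4] are all of this special form, whereas our algorithms also use general offsets.

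The output is the set $F$. One further call on $F$ assigns the clients to their facilities.

### 1.3 Our Results

We begin with the lower bound (Section 2), and then give three randomized algorithms.

| Problem | Calls | Guarantee |
|---|---|---|
| FacLoc and $p$-center (Theorem 1) | $\Omega\!\left(\frac{\log\log n}{\log\log\log n}\right)$, even if exact | necessary for any constant factor |
| Uniform FacLoc (Theorem 2) | $1$ | $2.422+O(\epsilon)$ in expectation |
| FacLoc (Theorem 3) | $O(\log\log n)$, with $\epsilon\le c/\log\log n$ for a small constant $c$ | $O(1)$ in expectation |
| $p$-median (Theorem 4) | $O(\log\log n)$, exact | $O(1)$ with probability $0.99$ |

The constants in the last two rows are large, and we have not optimized them. Taking the best of $O(\log n)$ independent runs gives high-probability guarantees, as in [4].

Between calls, the algorithms do only $O(n)$ work. On a word RAM, uniform FacLoc therefore has a randomized $2.43$-approximation in $O(m)$ time. FacLoc and $p$-median have randomized constant-factor approximations in $O(m\log\log n)$ time (Appendix A).

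In the $k$-machine model, an approximate call takes $\tilde O(n/k)$ rounds [4, 5]. There, Theorems 2 and 3 save polylogarithmic factors, and Theorem 2 also improves the ratio $3+\epsilon$ of [4] for uniform costs.

### 1.4 Related Work

The closest work is [4], its extension to outliers [13], and Thorup's algorithms [22, 23], which take $m\,\mathrm{polylog}\,n$ time. Forster et al. [10] recently gave further algorithms with that running time, and they discuss how close graph clustering can come to linear time. We know of no earlier constant-factor algorithm for these problems with running time $o(m\log n)$ on all graphs, and of no earlier lower bound on the number of calls. Smaller approximation ratios are known if more time is allowed [6, 11, 22].

Our algorithms use several known ideas.

- Growing regions from random start times is the Johnson–Mehl model [15]. Miller, Peng and Xu [20] use exponential shifts of the opposite sign for low-diameter decompositions.
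- Estimating the size of a ball from its smallest random rank is due to Cohen [8].
- Exponential clocks were used to round facility location LPs in [1]. Czumaj et al. [9] open facilities in parallel from precomputed radii and random labels, using minima over approximate Euclidean balls.
- Our cluster-by-cluster analysis resembles the analyses of Meyerson's online algorithm [16, 19].
- The bit-by-bit elimination in Section 5 follows the ruling set construction of Awerbuch et al. [3]. Here we must avoid losing distance with each bit.
- Section 6 draws on Lagrangian relaxation [14], reverse greedy [7], and local search [2, 17].

## 2 Lower Bound Results

The hard instance consists of well-separated groups of many different sizes. Each group has a hierarchy of $T$ levels. A call with many sources in a group reveals only small pieces of it, and a call with few sources misses it. We arrange that the useful density of sources differs from group to group, so each call uncovers only one more level of most groups.

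Let $T$ be a large integer, and set
$$Q=40T^3,\qquad M=(4Q)^{4T+4},\qquad M_t=M^{(4Q)^{T-t+1}},\qquad P_t=\prod_{s=t+1}^{T}M_s^{2Q}.$$
Summing the exponents gives $P_t\le M_t^{2/3}$. Hence $M_t\ge M^2P_t$ for $1\le t\le T$.

A *class* is a string $\ell\in[Q]^T$, and we put $W_\ell=\prod_{t=1}^T M_t^{Q+\ell_t}$. If $\ell$ is lexicographically larger than $\tau$, then $W_\ell\ge MW_\tau$. Let $n=Q^TP_0$. Then $\log\log n=\Theta(T\log T)$. Also $\ln n\le(4Q)^{T+1}\ln M$, so $\sqrt M\ge24\ln n$.

**Blocks.** A level-$t$ *block* has a *kind* $(\sigma,\ell)$. Here $\sigma\in[Q]^t$ is its *prefix*, and $\ell$ is either a class beginning with $\sigma$ or the symbol $\circ$. Blocks with $\ell=\circ$ are *plain*.

A level-$0$ block is a single vertex. Its opening cost is $TW_\ell$, or $T^2n$ if it is plain. For $t\ge1$, a level-$t$ block of kind $(\sigma a,\ell)$ consists of $M_t^{Q+a}$ blocks of level $t-1$, called its children:

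- $M_t^{Q-a}$ children of kind $(\sigma,\ell')$ for every class $\ell'$ that begins with $\sigma b$ for some $b>a$;
- one child of kind $(\sigma,\ell)$, if $\ell\ne\circ$;
- all remaining children of kind $(\sigma,\circ)$.

At most $Q^TM_t^{Q-1}+1$ children are not plain, so at least half are plain.

**The instance.** A *tree of type* $\tau$ is a level-$T$ block of kind $(\tau,\tau)$. It has $W_\tau$ vertices and at most $P_t$ blocks of level $t$. Exactly one of its vertices has class $\tau$. Every other vertex is plain or has a larger class, and so costs at least $T^2W_\tau$.

The instance has $P_0/W_\tau$ trees of each type $\tau$, so every type accounts for the same number of vertices. Distinct vertices whose smallest common block has level $t$ are at distance $T+t$. Vertices in different trees are at distance $T^2$. This is an ultrametric, and $G$ is the complete graph with these weights. The vertex names are assigned by a uniformly random permutation. Calls are exact and break ties by smallest name.

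**Lemma 1.** *Let $|\sigma|=t-1$ and $a<b$.*

1. *A level-$t$ block with prefix $\sigma b$ contains at least $M$ times as many blocks of kind $(\sigma,\circ)$ as any tree whose type begins with $\sigma a$.*
2. *For every class $\ell$ beginning with $\sigma$, a level-$t$ block with prefix $\sigma a$ contains at least $M$ times as many blocks of kind $(\sigma,\ell)$ as any tree whose type begins with $\sigma b$.*

*Proof.* In part 1, the two counts are at least $M_t^{Q+b}/2$ and at most $P_tM_t^{Q+a}$. In part 2, the tree has no such blocks if $\ell_t<b$. Otherwise the two counts are $M_t^{Q-a}$ and at most $P_tM_t^{Q-b}$. Both parts follow from $M_t\ge M^2P_t$. ∎

**Lemma 2.** *Suppose an algorithm makes fewer than $T$ calls and outputs a nonempty set $F$. With probability at least $2/3$, at least $n/2$ vertices lie in trees that do not contain exactly one vertex of $F$.*

*Proof.* Fix the algorithm's coins, and assume that it makes exactly $T-1$ calls. Treat its output as a $T$-th call, on $F$. We simulate the algorithm while revealing the vertex names in steps.

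After step $t$, some trees are *exposed*, meaning that all names in them are known. For the other trees, we know the collection of level-$t$ blocks, each with its kind and internal naming, but not their positions. Call these named blocks *items*. We maintain the following invariant.

> Given everything revealed so far, the items of each kind are placed uniformly at random in the unexposed positions of that kind, independently across kinds.

This holds at step $0$, when only the opening costs are known.

*Critical prefixes.* Consider call $t$, and shift its offsets so that the smallest is $0$. For $j\in\{0,\dots,T^2\}$, a *$j$-item* is a level-$(t-1)$ item that contains a vertex of offset less than $j+1$.

Fix $j$, a prefix $\sigma$ of length $t-1$, and one of the two *sorts* of items, plain or non-plain. Count only $j$-items of this sort, and consider only unexposed trees. Let $\mu^-(a)$ be the smallest expected count in a level-$t$ block with prefix $\sigma a$. Let $\mu^+(a)$ be the largest expected count in a tree whose type begins with $\sigma a$. Digits $a$ with no such tree are ignored.

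By Lemma 1 and the invariant, for $a<b$ we have $\mu^-(b)\ge M\mu^+(a)$ for the plain sort, and $\mu^-(a)\ge M\mu^+(b)$ for the other sort. So at most one digit $a$ satisfies both
$$\mu^-(a)<\sqrt M\qquad\text{and}\qquad\mu^+(a)>1/\sqrt M .$$
Call $\sigma a$ *critical* if this happens for some $j$ and some sort. Each $\sigma$ has at most $2(T^2+1)$ critical extensions.

For a non-critical prefix $\sigma a$, let $j^*$ be the least $j$ for which some sort has $\mu^-(a)\ge\sqrt M$. If there is none, let $j^*=T^2+1$. An unexposed tree with this prefix has two properties.

- (i) It contains a vertex of offset less than $j^*$ with probability at most $2/\sqrt M$. This is Markov's inequality for the $(j^*-1)$-items, and is trivial if $j^*=0$.
- (ii) If $j^*\le T^2$, each of its level-$t$ blocks contains at least two $j^*$-items, except with probability $e^{-\sqrt M/8}\le n^{-3}$ per block. This is the Chernoff bound, which also holds for sampling without replacement [12].

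Say that the simulation *fails* if an exception in (ii) ever occurs. This has probability at most $T/n^2$.

*Step $t$.* Reveal the level-$t$ items. Their placement is uniform, because blocks of the same kind are identical copies. Mark a new item if its prefix is critical, or if it contains a vertex of offset less than the $j^*$ of its prefix. Then expose every tree that contains a marked item.

The marks depend only on revealed information, and all marked items end up in exposed trees. So the outcome imposes no further condition on the placement of the remaining items, and the invariant is preserved.

*Answering the call.* All distances from a vertex in an exposed tree are known. For any other vertex $v$, answer as if every vertex outside its level-$t$ block were at distance $T^2$. This uses only revealed information.

Unless the simulation fails, this answer is correct. The only distances changed are those to vertices $u$ in the tree of $v$ but outside its block, and these distances are increased. It suffices to show that no such $u$ minimizes $x_u+d(u,v)$. If $j^*\le T^2$, then $x_u+d(u,v)\ge j^*+T+t+1$, and by (ii) a vertex in the block of $v$ does strictly better. If $j^*=T^2+1$, then $x_u>T^2$, and a vertex of offset $0$ does strictly better.

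*Conclusion.* By (i) and the count of critical prefixes, the expected fraction of vertices ever exposed is at most
$$T\left(\frac{2(T^2+1)}{Q}+\frac{2}{\sqrt M}\right)\le\frac18 .$$
So with probability at least $3/4-T/n^2\ge2/3$, the simulation does not fail and at least $n/2$ vertices remain unexposed.

In the last call all offsets are $0$ or $\infty$, so $j^*\in\{0,T^2+1\}$. An unexposed tree contains at least two vertices of $F$ in the first case, and none in the second. ∎

**Theorem 1.** *There is a constant $c>0$ such that the following holds for infinitely many $n$, for both FacLoc and $p$-center. There is a distribution over $n$-vertex instances on which every algorithm making at most $c\log\log n/\log\log\log n$ exact calls has approximation ratio at least $c\log\log n/\log\log\log n$ with probability at least $2/3$.*

*Proof.* We have $T=\Theta(\log\log n/\log\log\log n)$. Assume the event of Lemma 2.

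For FacLoc, opening the cheapest vertex of each tree shows that $OPT\le Tn+2Tn$. A tree of type $\tau$ with no open facility pays $T^2W_\tau$ in connection costs. A tree with two or more pays at least that much in opening costs. So the algorithm pays at least $T^2n/2\ge(T/6)\,OPT$.

For $p$-center, let $p$ be the number of trees, so that $OPT\le2T$. Some tree does not contain exactly one center, and therefore some tree contains none. The algorithm's cost is then $T^2$. ∎

## 3 Technical Preliminaries

Give each vertex $v$ an independent *clock* $\xi_v$, exponentially distributed with mean $1$. We often use the bound $\Pr[\xi_v\le a]\le a$.

The *leader* of a nonempty set $K\subseteq V$ is the vertex $u\in K$ with the smallest clock. It is uniform in $K$. Given $u$, the clock $\xi_u$ is exponential with mean $1/|K|$, the differences $\xi_v-\xi_u$ for $v\in K\setminus\{u\}$ are exponential with mean $1$, and all of these are independent. If $o$ is any vertex and $C=\sum_{v\in K}d(v,o)$, then
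$$\mathbb E\bigl[|K|\,d(u,o)\bigr]=C,\qquad \mathbb E\sum_{v\in K}d(u,v)\le2C.\tag{1}$$

A *race* with parameter $\lambda>0$ is a call with offsets $\lambda\xi_v$. Its *winners* are the roots that the call returns. In a race,
$$\Pr[\varphi(v)>r]=\exp\Bigl(-\frac1\lambda\sum_{u:\,d(u,v)\le r}\bigl(r-d(u,v)\bigr)\Bigr).$$
The Mettu–Plaxton radius of $v$ for opening cost $\lambda$ is the $r$ at which this sum equals $\lambda$. So that radius is exactly the value that $\varphi(v)$ exceeds with probability $1/e$. This identity explains why one race can replace the radius computation.

We also need races *seeded* with a set $S$, in which the vertices of $S$ have offset $0$ instead.

**Lemma 3.** *Let $F$ be the winners of an exact race seeded with a possibly empty set $S$. Then $S\subseteq F$. For every set $P$ with $S\cup P\neq\emptyset$, both $\lambda\,\mathbb E|F\setminus S|$ and $\mathbb E\,\mathrm{cost}(F)$ are at most $\lambda|P|+2\,\mathrm{cost}(S\cup P)$.*

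*Proof.* Distances between distinct vertices are positive, so $S\subseteq F$.

Assign each vertex to a nearest point of $S\cup P$. A vertex $v$ assigned to $S$ has $\varphi(v)\le d(v,S)$. Any other cluster is disjoint from $S$, and its vertices satisfy $\varphi(v)\le\lambda\xi_u+d(u,v)$, where $u$ is its leader. By (1),
$$\mathbb E\sum_v\varphi(v)\le\lambda|P|+2\,\mathrm{cost}(S\cup P).$$
This bounds the cost, since $d(v,F)\le\varphi(v)$.

For $v\notin S$, condition on the other clocks and let $t=\min_{u\ne v}(x_u+d(u,v))$. Then $v$ wins with probability $1-e^{-t/\lambda}$. This equals $\mathbb E\min(\lambda\xi_v,t)/\lambda=\mathbb E\varphi(v)/\lambda$. Summing over $v$ proves the other bound. ∎

## 4 Uniform Facility Location in One Call

Suppose that every opening cost equals $f$. Lemma 3 with $\lambda=2f$ already shows that the winners of an exact race form a $3$-approximation in expectation. A better ratio comes from noting that an optimal cluster either opens its leader or pays to reach another facility, but not both.

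> **Algorithm 1: OneCall.** Run a race with $\lambda=\theta f$, where $\theta=19/4$. Open the winners.

**Theorem 2.** *For uniform FacLoc and $0\le\epsilon\le1$, Algorithm 1 makes one $(1+\epsilon)$-approximate call and returns a solution of expected cost at most $(2.422+O(\epsilon))\,OPT$.*

*Proof.* Let $\gamma=1+\epsilon$ and $x_v=\lambda\xi_v$, and let $F$ be the set of winners. Every $v\in F$ is its own root, so $x_v\le\gamma\varphi(v)$. Fix a cluster $K$ of an optimal solution, with connection cost $C$ and leader $u$. The algorithm's cost inside $K$ is at most
$$f\,|F\cap K\setminus\{u\}|\;+\;\sum_{v\in K}d(v,u)\;+\;\Bigl(f\cdot\mathbf 1[u\in F]+|K|\,d(u,F)\Bigr).$$

If a vertex $v\in K\setminus\{u\}$ wins, then $x_v-x_u\le\epsilon x_u+\gamma d(u,v)$. Given $u$ and $x_u$, this has probability at most $(\epsilon x_u+\gamma d(u,v))/\lambda$. By (1), the first term has expectation at most $\epsilon f+2\gamma C/\theta$, and the second at most $2C$.

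For the third term, condition on $u$ and on the clocks outside $K$. Let $t=\min_{z\notin K}(x_z+d(z,u))$. We use three facts.

- If $u\in F$, then $x_u\le\gamma t$.
- If $\rho(u)\in K$, then $d(u,F)\le\gamma x_u-x_{\rho(u)}\le\epsilon x_u$.
- If $\rho(u)\notin K$, then $x_u\ge t/\gamma$ and $d(u,F)\le\gamma t$.

The offset $x_u$ is exponential with mean $\lambda/|K|$. Put $b=|K|t/(\gamma\lambda)$, taking the limit $b\to\infty$ if $K=V$. The third term has expectation at most
$$f\bigl(1-e^{-\gamma^2b}\bigr)+\epsilon\theta f+\gamma^2\theta f\,be^{-b}\;\le\;\epsilon\theta f+\gamma^2f\bigl(1+(\theta b-1)e^{-b}\bigr).$$
The right-hand side is largest at $b=1+1/\theta$. So the expected cost inside $K$ is at most
$$\bigl(1+\theta e^{-1-1/\theta}+O(\epsilon)\bigr)f+\bigl(2+2/\theta+O(\epsilon)\bigr)C .$$
For $\theta=19/4$, the two constants are $2.415\ldots$ and $2.421\ldots$. Summing over the clusters proves the theorem. ∎

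## 5 Facility Location in $O(\log\log n)$ Calls

Round every opening cost up to a power of two, which loses a factor of at most $2$. Let $L=O(\log n)$ be the number of distinct rounded costs, and let $h=\lceil\log_2L\rceil$. Label these costs in increasing order by $h$-bit strings, giving larger dummy costs to the unused strings. Each vertex gets the label of its cost.

The *$t$-prefix* of a vertex consists of the first $t$ bits of its label. For a set $A_t$, we write $A_t^0$ and $A_t^1$ for its vertices whose $(t+1)$-st bit is $0$ and $1$, respectively. Calls in this section have $\epsilon\le1/(2h+2)$, so both $1+\epsilon$ and $(1+\epsilon)^h$ are at most $2$.

The role of the radius is played by
$$\Phi(v)=\min_{i,j\in V}\bigl(f_i\xi_j+d(i,j)+d(j,v)\bigr).$$
This function is $1$-Lipschitz and almost surely positive. For $v$ in an optimal cluster, take $i$ to be the cluster's facility and $j$ its leader. Then (1) gives
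$$\mathbb E\sum_v\Phi(v)\le3\,OPT.\tag{2}$$

We first approximate $\Phi$. We then show how to find cheap nearby facilities, and finally combine the two.

### 5.1 Radius Computation

All vertices run a binary search over the labels at the same time. The difficulty is that a call mixes the searches of vertices that have taken different branches. We show that when two such vertices are close, $\Phi$ is small at both. Interference between searches therefore gives an upper bound on $\Phi$.

For a string $\sigma$ shorter than $h$, let $\theta(\sigma)$ be the cost with label $\sigma10\cdots0$. For $|\sigma|=h$, let it be the cost with label $\sigma$.

> **Algorithm 2: Radii.** Set $A_0=V$. For $t=0,\dots,h$:
>
> 1. Call on $A_t$. Let $a(j)$ be the root of $j$, and let $\theta_j=\theta(\sigma)$, where $\sigma$ is the $t$-prefix of $a(j)$.
> 2. Call with offsets $\theta_j\xi_j$, obtaining values $U(\cdot)$. If $t=h$, every $i\in A_h$ *records* $U(i)$, and the loop ends.
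> 3. Call on $A_t^0$, obtaining values $D(\cdot)$. Every $i\in A_t^1$ *records* $U(i)+D(i)$.
> 4. Set $A_{t+1}=A_t^0\cup\{i\in A_t^1: D(i)\ge9U(i)\}$.
>
> Finally, call with each vertex's smallest record as its offset ($\infty$ if it has none), obtaining values $y(\cdot)$. Let $R_v$ be $9y(v)$, rounded up to an integer power of two.

The sets $A_t$ are nonempty, since nothing is discarded when $A_t^0$ is empty.

**Lemma 4.** *Algorithm 2 makes $O(h+1)$ calls, and $\Phi(v)\le R_v\le2^{10}\Phi(v)$ for every $v$.*

*Proof.* We first prove the following by induction on $t$.

> $(I_t)$ If $i,i'\in A_t$ have different $t$-prefixes, then $\Phi(i)\le3d(i,i')$.

The case $t=0$ is vacuous. Assume $(I_t)$. Suppose that $i,a\in A_t$ have the same $t$-prefix $\sigma$ and that $f_a\le\theta(\sigma)$. We claim that
$$\Phi(i)\le\max\{9U(i),\;2U(i)+d(i,a)\}.\tag{3}$$
Let $j$ be the root of $i$ in Step 2, so that $\theta_j\xi_j+d(j,i)\le U(i)$. Since $d(j,a(j))\le2d(j,i)$, we have $d(i,a(j))\le3U(i)$. If the $t$-prefix of $a(j)$ is not $\sigma$, then $(I_t)$ gives $\Phi(i)\le9U(i)$. Otherwise $f_a\le\theta_j$, and
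$$\Phi(i)\le f_a\xi_j+d(a,j)+d(j,i)\le2U(i)+d(i,a).$$
This proves (3).

For $(I_{t+1})$, the only new pairs consist of some $a\in A_t^0$ and some $i\in A_t^1\cap A_{t+1}$ with the same $t$-prefix. Such a pair satisfies $9U(i)\le D(i)\le2d(i,a)$. So (3) gives $\Phi(i)\le2d(i,a)$, and hence $\Phi(a)\le3d(i,a)$. This completes the induction.

*Lower bound on $R_v$.* We show that every finite record made by $i$ is at least $\Phi(i)/9$. If $t=h$, apply (3) with $a=i$. If $t<h$, let $a$ be the root of $i$ in Step 3, so that $d(i,a)\le D(i)$. Apply $(I_t)$ if the $t$-prefixes of $i$ and $a$ differ, and (3) if they agree. Since $\Phi$ is $1$-Lipschitz, it follows that $\Phi(v)\le9y(v)\le R_v$.

*Upper bound on $R_v$.* Write $R=\Phi(v)=f_i\xi_j+d(i,j)+d(j,v)$, and consider the last iteration $t$ with $i\in A_t$. Either $t=h$, or $i\in A_t^1$ and $D(i)<9U(i)$. In both cases $f_i\ge\theta(\sigma)$, where $\sigma$ is the $t$-prefix of $i$.

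If $a(j)$ has $t$-prefix $\sigma$, then $\theta_j\le f_i$ and so $U(i)\le2R$. Thus $i$ records at most $20R$, and $d(i,v)\le R$.

Otherwise, let $s<t$ be the length of the longest common prefix of $i$ and $a(j)$. These two vertices are within $3R$ of each other and within $2R$ of $v$. One of them lies in $A_s^0$. The other, say $i'$, lies in $A_s^1\cap A_{s+1}$. In iteration $s$ we therefore had $9U(i')\le D(i')\le6R$, so $i'$ recorded at most $7R$.

In both cases $y(v)\le2\cdot21R$, and so $R_v\le756R$. ∎

### 5.2 Finding a Cheap Facility Nearby

Let $g_j(r)=\min\{f_i:d(i,j)\le r\}$.

**Lemma 5.** *Suppose each $j$ in a set $J$ has a radius $r_j>0$, and that $d(j,j')>10\max(r_j,r_{j'})$ whenever $r_j\ne r_{j'}$. With $O(h+1)$ calls we can find, for every $j\in J$, a vertex within distance $8r_j$ of $j$ whose cost is at most $g_j(r_j)$.*

*Proof.* Call on $J$. Put $r(i)=r_{\rho(i)}$ and $A_0=\{i:y(i)\le2r(i)\}$. The separation assumption and the triangle inequality give three facts.

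- (a) If $d(i,j)\le r_j$ for some $j\in J$, then $i\in A_0$.
- (b) If $i\in A_0$ and $d(i,j)\le2r_j$, then $r(i)=r_j$.
- (c) If $i,i'\in A_0$ and $d(i,i')\le6r(i)$, then $r(i)=r(i')$.

Let $b_t=3(1+\epsilon)^{h-t}$, which lies in $[3,6]$. For $t=0,\dots,h-1$, call on $A_t^0$ and set
$$Z_t=\{i\in A_t^1:y(i)\le b_t\,r(i)\},\qquad A_{t+1}=A_t\setminus Z_t.$$
The *substitute* of $i\in Z_t$ is its root in this call. Let $Z_h=A_h$, and let each vertex of $Z_h$ be its own substitute.

We claim that if $i,i'\in A_t$ and $d(i,i')\le b_tr(i)$, then $i$ and $i'$ have the same $t$-prefix. This is trivial for $t=0$. Take such a pair for $t+1$. By induction they have the same $t$-prefix, and by (c) they have the same radius $r$. If their next bits differed, the vertex with bit $1$ would have received a value of at most $(1+\epsilon)b_{t+1}r=b_tr$ and been discarded. This proves the claim.

In particular, for $t<h$, the label of the substitute of $i\in Z_t$ begins with the $t$-prefix of $i$ followed by $0$.

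Now call on each of $Z_0,\dots,Z_h$. Whenever $j\in J$ receives a value of at most $2r_j$, it takes the substitute of its root as a candidate. By (b), every candidate is within $8r_j$ of $j$. We return the cheapest candidate.

Let $i^*$ attain $g_j(r_j)$. By (a), $i^*$ lies in some $Z_t$. In the call on $Z_t$, the vertex $j$ receives a value of at most $2r_j$, so its root is within $3r_j$ of $i^*$. By (b) and the claim, this root has the same $t$-prefix as $i^*$. Its substitute therefore has a smaller label than $i^*$ if $t<h$, and the same label if $t=h$. ∎

### 5.3 Putting It All Together

> **Algorithm 3: GeneralCosts.**
>
> 1. Compute the radii $R_v$ with Algorithm 2.
> 2. Call with offsets $2^{19}R_v$. Say that $j$ is *quiet* if $y(j)>162R_j$.
> 3. Split the quiet vertices into $19$ sets according to $\log_2R_j \bmod 19$. Apply Lemma 5 to each set twice: with radii $R_j$ to obtain $i_1(j)$, and with radii $8R_j$ to obtain $i_2(j)$.
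> 4. For each quiet $j$ with $f_{i_1(j)}\xi_j\le R_j$, open $i_2(j)$.

If $j$ is quiet and $R_v\le2^{-19}R_j$, then $162R_j<2(R_j+d(j,v))$, so $d(j,v)>80R_j$. Thus Lemma 5 applies in Step 3.

**Theorem 3.** *Algorithm 3 makes $O(1+\log L)=O(\log\log n)$ calls. If these are $(1+\epsilon)$-approximate with $\epsilon\le1/(2h+2)$, it returns a FacLoc solution of expected cost $O(OPT)$.*

*Proof.* The number of calls follows from Lemmas 4 and 5. Let $F$ be the set of open facilities.

*Connection cost.* We show that $d(v,F)\le2^{19}\Phi(v)$, by induction in increasing order of $\Phi(v)$. Let $(i,j)$ attain $\Phi(v)$. Since $\Phi$ is $1$-Lipschitz,
$$\Phi(j)=f_i\xi_j+d(i,j)\le\Phi(v).$$

Suppose that $j$ is quiet. Since $d(i,j)\le R_j$, we have $f_{i_1(j)}\xi_j\le f_i\xi_j\le R_j$. So a facility opens within $64R_j$ of $j$, and $d(v,F)\le(1+2^{16})\Phi(v)$.

Suppose that $j$ is not quiet, and let $v'$ be its root in Step 2. Then $d(j,v')\le162R_j$ and $\Phi(v')\le162\cdot2^{-19}R_j\le\Phi(v)/2$. By induction,
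$$d(v,F)\le\bigl(1+162\cdot2^{10}+2^{18}\bigr)\Phi(v)\le2^{19}\Phi(v).$$

*Opening cost.* Suppose that $j$ opens a facility and $R_j=R$. The facility costs at most $g_j(8R)$. Since $i_1(j)$ is within $8R$ of $j$, we also have $f_{i_1(j)}\ge g_j(8R)$. So both of the events
$$\xi_j\le R/g_j(8R)\qquad\text{and}\qquad R\le2^{10}\Phi(j)$$
occur. For fixed $R$ and fixed other clocks, the first event is decreasing in $\xi_j$ and the second is increasing, so they are negatively correlated. Summing over powers of two $R$, the expected cost of the facility opened by $j$ is at most
$$\sum_R R\cdot\Pr\bigl[R\le2^{10}\Phi(j)\bigr]\le2^{11}\,\mathbb E\,\Phi(j).$$
The theorem now follows from (2). ∎

## 6 A $p$-median Algorithm

All calls in this section are exact. We first find an $O(\log^2n)$-approximation with $O(\log\log n)$ calls. We then show that $O(1)$ calls halve the cost of any poor solution with constant probability.

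We may assume that $n$ is large and that $2\le p<n$. For $p=1$, a random vertex is a $2$-approximation in expectation, by (1).

A call on a set $B$ gives $\mathrm{cost}(B)$ and partitions $V$ into *cells* $V_z$, one for each $z\in B$. Put $w_z=|V_z|$. Suppose $A\subseteq B$ and we delete some centers of $B\setminus A$. By the triangle inequality, the cost increases by at most the sum of $w_z\,d(z,A)$ over the deleted centers $z$.

### 6.1 A Starting Solution

**Lemma 6.** *With $O(\log\log n)$ calls we can find, with probability at least $1/2$, a set of $p$ centers of cost $O(\log^2n)\,OPT$.*

*Proof.* Draw the clocks once, and let $F_\lambda$ be the winners of the race with parameter $\lambda$. Almost surely, $v\in F_\lambda$ if and only if $\lambda(\xi_v-\xi_u)<d(u,v)$ for all $u\ne v$. So $F_\lambda$ shrinks as $\lambda$ grows.

Let $\Delta=n^{O(1)}$ bound the diameter. Let $\lambda$ range over $O(\log n)$ consecutive powers of two, from below $1/n$ to above $n^3\Delta$. With probability $1-o(1)$, the first race has $n$ winners and the last has one. A binary search with $O(\log\log n)$ calls then finds sets
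$$A=F_{2\lambda}\subseteq B=F_\lambda\qquad\text{with}\qquad |A|\le p<|B|.$$
Call on $A$ and on $B$. Delete from $B$ the $t=|B|-p$ centers of $B\setminus A$ with the smallest values of $w_zd(z,A)$.

For the analysis, let $u_K$ be the leader of the optimal cluster $K$, and let $U$ be the set of these $p$ leaders. Put $Y_\mu=|F_\mu\setminus U|$. A non-leader $v\in K$ lies in $F_\mu$ only if $\mu(\xi_v-\xi_{u_K})<d(u_K,v)$. So (1) gives $\mathbb E[\mu Y_\mu]\le2\,OPT$.

By Markov's inequality and a union bound, with probability at least $1/2$ the search succeeds and all of the following hold:

- $\sum_K\sum_{v\in K}d(v,u_K)\le10\,OPT$;
- $\mu Y_\mu=O(\log n)\,OPT$ for every parameter $\mu$ in the range;
- $|K|\,\xi_{u_K}\le3\ln n$ for every $K$.

Exactly $p-|F_\mu|+Y_\mu$ leaders are missing from $F_\mu$, and each leader is within $\mu\xi_{u_K}$ of $F_\mu$. Hence
$$\mathrm{cost}(F_\mu)\le10\,OPT+3\mu\ln n\cdot\bigl(p-|F_\mu|+Y_\mu\bigr).$$
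It follows that
$$\mathrm{cost}(B)=O(\log^2n)\,OPT,\qquad \mathrm{cost}(A)\le O(\log^2n)\,OPT+6\lambda(p-|A|)\ln n.$$

The values $w_zd(z,A)$ sum to at most $\mathrm{cost}(A)+\mathrm{cost}(B)$, and the deletion pays at most a fraction $t/(|B|-|A|)$ of this sum. Since $p-|A|\le|B|-|A|$, the increase is at most $O(\log^2n)\,OPT+6\lambda t\ln n$. Finally $t\le Y_\lambda$, so this is $O(\log^2n)\,OPT$. ∎

### 6.2 Removing Centers

For $|B|\ge2$ and $z\in B$, let $\nu_z=d(z,B\setminus\{z\})$ and $q_z=w_z\nu_z$. Computing all the $\nu_z$ is the ExclusiveMSSP problem, for which [4] uses $O(\log n)$ calls. We need only a constant fraction of them.

To *price* $B$, put each center into a set $A$ independently with probability $1/2$, and call on $A$ and on $B$. The price of $z$ is $w_zd(z,A)$ if $z\notin A$, and $\infty$ otherwise. Deleting centers increases the cost by at most the sum of their prices.

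The price of $z$ equals $q_z$ with probability at least $1/4$. Applying Markov's inequality to the number of centers for which this fails gives the following fact.

> $(\ast)$ For any fixed $Z\subseteq B$, with probability at least $1/7$, at least $|Z|/8$ centers $z\in Z$ have price $q_z$.

**Lemma 7.** *Let $P$ be nonempty, let $t=|B|-|P|\ge1$, and let $1\le s\le\lceil t/8\rceil$. With probability at least $1/7$, the $s$ smallest prices sum to at most*
$$\min\{2,\,16s/t\}\cdot\bigl(\mathrm{cost}(B)+\mathrm{cost}(P)\bigr).$$

*Proof.* Map each $o\in P$ to a nearest center $\eta(o)\in B$. Let $Z$ consist of $t$ centers outside the image of $\eta$. Take $z\in Z$ and $v\in V_z$, and let $o\in P$ be nearest to $v$. Then
$$\nu_z\le d(z,o)+d(o,\eta(o))\le2d(z,o)\le2d(v,B)+2d(v,P).$$
So $\sum_{z\in Z}q_z\le2(\mathrm{cost}(B)+\mathrm{cost}(P))$. By $(\ast)$, with probability at least $1/7$, at least $\lceil t/8\rceil$ of these values are prices. The $s$ smallest of them satisfy the bound. ∎

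### 6.3 Halving the Cost

Let $\delta=3^{-107}$.

> **Algorithm 4: Improve.** The input is a set $S$ of $p$ centers, with cost $D$.
>
> 1. Price $S$. Let $N-1$ be the largest number of centers whose prices sum to at most $D$.
> 2. Replace each $z\in S$ by a uniformly random vertex $\tilde z\in V_z$, obtaining $\tilde S$.
> 3. Run a race seeded with $\tilde S$, with fresh clocks and $\lambda=\delta D/N$. Let $B$ be the winners.
> 4. Repeat $100$ times: price $B$ and delete its $\lceil(|B|-p)/8\rceil$ cheapest centers.
> 5. Price $B$ and delete its $|B|-p$ cheapest centers. Return the better of $B$ and $S$.

Step 2 repairs centers that serve the right clients from a poor position. The number $N$ bounds, up to a constant factor, how many other centers may need to move.

**Lemma 8.** *Algorithm 4 makes $O(1)$ calls and returns $p$ centers. If $OPT\le\delta D$, then their cost is at most $D/2$ with probability at least an absolute positive constant.*

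*Proof.* *Step 1.* Let $N^*$ be the largest $s\ge1$ such that at least $s$ centers of $S$ have $q_z\le D/s$, or $0$ if there is no such $s$. By $(\ast)$, with probability at least $1/7$ we have $N-1\ge N^*/8$, and so $N^*+1\le8N$. Fix such an outcome. By the definition of $N$, there is a nonempty set $S'$ with $p-N+1$ centers and $\mathrm{cost}(S')\le2D$.

*Step 2.* Let $O$ be an optimal solution. Call $z\in S$ *anchored* if $d(z,\tilde z)+d(\tilde z,O)\le\nu_z/4$. By Markov's inequality, $z$ is not anchored with probability at most
$$\frac4{q_z}\sum_{v\in V_z}\bigl(d(v,S)+d(v,O)\bigr).$$
At most $N^*$ centers have $q_z\le D/(N^*+1)$. So the expected number of unanchored centers is at most $N^*+8(N^*+1)\le72N$.

For anchored $z$, let $o_z\in O$ be nearest to $\tilde z$. Since $d(z,o_z)\le\nu_z/4$, these points are distinct. Let $P$ be the rest of $O$. Its size is the number of unanchored centers, so $\mathbb E|P|\le72N$.

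Consider a vertex $v$ whose optimal center is some $o_z$. Then $d(v,\tilde z)\le d(v,O)+d(\tilde z,O)$. If $v\notin V_z$, then $d(v,z)\ge\nu_z/2$, and so $d(v,O)\ge\nu_z/4\ge d(\tilde z,O)$. All other vertices have their optimal center in $P$. Therefore
$$\mathrm{cost}(\tilde S\cup P)\le2\,OPT+\sum_{z\in S}w_z\,d(\tilde z,O).$$
The right-hand side has expectation $3\,OPT\le3\lambda N$.

*Step 3.* Lemma 3 now gives $\mathbb E[|B|-p]\le78N$ and $\mathbb E\,\mathrm{cost}(B)\le78\delta D$. So with probability at least $1/2$,
$$0\le|B|-p\le312N\qquad\text{and}\qquad\mathrm{cost}(B)+OPT\le313\,\delta D.$$

*Step 4.* In each repetition with $|B|>p$, apply Lemma 7 with $O$ as the reference set. With probability at least $1/7$, the quantity $\mathrm{cost}(B)+OPT$ at most triples. The excess $|B|-p$ always falls to at most $7/8$ of its value. So with probability at least $7^{-100}$, this step ends with
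$$|B|-p\le312\,(7/8)^{100}N\le N/1000,\qquad \mathrm{cost}(B)\le3^{100}\cdot313\,\delta D\le D/4 .$$

*Step 5.* Let $s=|B|-p$, and suppose that $s\ge1$. Apply Lemma 7 with $S'$ as the reference set, so that $t=s+N-1\ge N\ge1000s$. With probability at least $1/7$, the cost increases by at most $\frac{16}{1000}(D/4+2D)<D/4$. ∎

**Theorem 4.** *There is a randomized algorithm for $p$-median that makes $O(\log\log n)$ exact calls and, with probability at least $0.99$, returns exactly $p$ centers of cost $O(OPT)$.*

*Proof.* Start from the solution of Lemma 6, or from any $p$ vertices if its search fails. Apply Algorithm 4 repeatedly. The cost never increases.

If Lemma 6 succeeds, then $O(\log\log n)$ halvings bring the cost below $OPT/\delta$. By Lemma 8, this takes $O(\log\log n)$ applications in expectation. Stop after twice that many. The whole procedure succeeds with probability at least $1/4$, and we return the best of $17$ independent runs. ∎

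## 7 Conclusions

Constant-factor facility location takes one shortest-path computation when opening costs are uniform. For general costs it takes $\log\log n$ of them, up to a triple-logarithmic factor. The lower bound concerns algorithms that access the graph only through calls, so it does not rule out a linear-time algorithm of another kind.

Three questions remain. Can the triple-logarithmic gap for FacLoc be closed? Do $O(1)$ calls suffice for $p$-median, which our lower bound does not cover? And do $(\log\log n)^{O(1)}$ calls suffice for $p$-center, for which we give no new algorithm?

## A Sequential Running Times

We work on a word RAM with $\Theta(\log n)$-bit words, multiplication and random words. We use Thorup's theorem [21] that exact SSSP in a connected undirected graph with positive word-size integer weights takes $O(m)$ time.

**Corollary 1.** *For polynomially bounded positive integer edge weights and opening costs, the following can be computed with probability at least $0.9$:*

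1. *a $2.43$-approximation for uniform FacLoc, in $O(m)$ expected time;*
2. *an $O(1)$-approximation for FacLoc or for $p$-median, in $O(m\log\log n)$ expected time.*

*Proof.* Implement all calls exactly. For each draw of the clocks, the choices of roots and the other tests on clocks are determined by a fixed family of polynomially many comparisons. Each compares two affine functions of single clocks, with $O(\log n)$-bit rational coefficients. Clocks have density at most $1$. So, with probability $1-o(1)$, truncating them to sufficiently many, $O(\log n)$, bits changes none of these comparisons. A truncated clock can be sampled in constant expected time by von Neumann's method.

After clearing denominators and adding $1$ to every finite offset, each call is an SSSP instance with positive $O(\log n)$-bit integer weights. It therefore takes $O(m)$ time. The work between consecutive calls is $O(n)$, using linear-time selection for the deletions and for computing $N$.

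The cost of a solution can be evaluated with one call. By Markov's inequality, the best of $O(1)$ runs turns the expected ratios of Theorems 2 and 3 into the stated guarantees. Theorem 4 gives the claim for $p$-median. ∎
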